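\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\xbf}{\mathbf x}
\newcommand{\gbf}{\mathbf g}
\newcommand{\dbf}{\mathbf d}
\newcommand{\gin}{\gamma_{\mathrm{in}}}

\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Short Convergence Proof for the Distributed Inexact Newton Method with Adaptive Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider DINAS, the distributed inexact Newton method of Jakoveti\'c, Kreji\'c and Malaspina, and give a short, self-contained proof of its main convergence theorem. The method converges from every starting point and takes only full steps after an explicitly bounded number of iterations. The proof writes the two acceptance tests as one inequality and compares the gradient norm with one fixed threshold. It does not wait for the adaptive parameter to stabilize, and it does not need monotone forcing terms. As a result, the last damped iteration is bounded in terms of the initial data alone. The constants in the original iteration bound are incorrect as printed. We correct them and show by examples that the printed bound fails.
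\end{abstract}

\section{Introduction}

We study a network of $N$ nodes, with edge set $\mathcal E$, whose task is to solve
\begin{equation}\label{eq:problem}
\min_{\xbf\in\R^{nN}}\ \Phi_\beta(\xbf)=\sum_{i=1}^N f_i(\xbf_i)+\frac1{2\beta}\sum_{\{i,j\}\in\mathcal E}w_{ij}|\xbf_i-\xbf_j|^2 .
\end{equation}
Node $i$ owns the strongly convex cost $f_i$ and the variable $\xbf_i\in\R^n$. The numbers $\beta$ and $w_{ij}$ are positive, and $|\cdot|$ is the Euclidean norm. Problem \eqref{eq:problem} models personalized distributed learning, and it also serves as a penalty approximation of consensus optimization \cite{NN}.

Two lines of work lead to the method studied here. The first concerns inexact Newton methods \cite{DES}, which solve the Newton system only up to a relative residual called the forcing term. Global versions are analyzed in \cite{BR,Deuflhard,EW}. Their basic tools are an upper model for the residual norm along the step and a sufficient decrease condition for that norm.

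The second line concerns explicit step sizes. Polyak and Tremba \cite{PT} choose the step along an exact Newton direction by minimizing a quadratic upper model. They analyze the damped stage and the full step stage in turn. Since their equations may have many solutions, they conclude with a Cauchy sequence argument. They also propose an adaptive variant and count its damped steps through the least possible value of its parameter. In \cite{DAN} the rule with known constants is implemented on a network, and its convergence is deduced from \cite{PT}.

In \cite{JKM} Jakoveti\'c, Kreji\'c and Malaspina combine inexact directions with the adaptive rule in the method DINAS. Their main theorem \cite[Theorem 4.1]{JKM} says that the step size equals one after a bounded number of iterations, that the gradients vanish in the limit, and that the iterates converge to the solution of \eqref{eq:problem}. Their proof estimates damped and full steps separately and waits until the adaptive parameter is constant. It then uses monotonicity of the forcing terms to show that a full step is followed by full steps, counts the remaining damped steps, and sums the step lengths to obtain a Cauchy sequence.

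\medskip
\noindent\textbf{Contributions.} We show that the theorem follows directly from two inequalities between the step size $\alpha_k$ and the gradient norm $u_k$:
\[
\alpha_k\ge\min\{1,\tau/u_k\},\qquad u_{k+1}\le(1-c\alpha_k)u_k .
\]
Both hold at every iteration, with fixed $\tau,c>0$, and both come from writing the two acceptance tests as one. The ingredients are classical. The quadratic model is the inexact form of the one in \cite{PT} and also appears in \cite{JKM}, and the second inequality is a sufficient decrease condition of the kind used in \cite{BR,EW,PT}.

The simplification lies in arguing backwards from a damped step. If step $k$ is damped, then $u_k>\tau$. The gradient norm was therefore above $\tau$ at all earlier iterations, and each of them, damped or full, reduced it by at least $c\tau$. This bounds $k$. The waiting period and the persistence of full steps drop out of the proof, and strong convexity replaces the Cauchy argument. The conclusion also improves: the forcing terms need not be monotone, and the count can start at $k=0$. In \cite{JKM} the count starts at a stabilization index for which no bound is given.

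We use no result of \cite{JKM} and add no hypothesis. Our iteration bound has different constants from the one printed there, because the printed bound is false. Remark~\ref{rem:compare} gives the exact comparison.

Section 2 collects the assumptions and Section 3 recalls the algorithm. Section 4 proves the main theorem and derives the convergence rates. The counterexamples to the printed constants are in Section 5, on which the proof does not depend. Section 6 concludes.

\section{Model and preliminaries}

We write $\|\cdot\|$ for the maximum norm and for the matrix norm it induces, and $t_+=\max\{t,0\}$. The assumptions are those of \cite{JKM}.

\begin{assumption}\label{A1}
The network is an undirected connected graph with a loop at each node and no multiple edges.
\end{assumption}

\begin{assumption}\label{A2}
The weights form a symmetric doubly stochastic matrix $W=[w_{ij}]$, with $w_{ij}>0$ exactly when $\{i,j\}\in\mathcal E$.
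\end{assumption}

\begin{assumption}\label{A3}
Each $f_i$ is of class $C^2$, and there are $\mu,M,L>0$ such that for all $y,z\in\R^n$
\[
\mu I\prec\nabla^2f_i(y)\prec MI,\qquad \|\nabla^2f_i(y)-\nabla^2f_i(z)\|\le L\|y-z\|.
\]
\end{assumption}

Put $\gbf=\nabla\Phi_\beta$ and $H=\nabla^2\Phi_\beta$, so that
\begin{equation}\label{eq:H}
(H(\xbf)\dbf)_i=\nabla^2f_i(\xbf_i)\dbf_i+\frac1\beta\sum_jw_{ij}(\dbf_i-\dbf_j).
\end{equation}
The penalty part of $H$ is constant and the rest is block diagonal. Hence $H$ is $L$-Lipschitz, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
\|\gbf(\xbf-\dbf)\|\le\|\gbf(\xbf)-H(\xbf)\dbf\|+\frac L2\|\dbf\|^2 .
\end{equation}
The eigenvalues of $H$ lie in $[\mu,M+2/\beta]$, so \eqref{eq:problem} has a unique solution $\xbf^*$. Since $\gbf(\xbf)$ is an average of Hessians applied to $\xbf-\xbf^*$, equivalence of norms gives constants $a,b>0$ with
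\begin{equation}\label{eq:error}
a\|\xbf-\xbf^*\|\le\|\gbf(\xbf)\|\le b\|\xbf-\xbf^*\|\qquad\text{for all }\xbf .
\end{equation}
Finally, we fix any $\nu>0$ such that
\begin{equation}\label{eq:nu}
\nu\|\dbf\|\le\|H(\xbf)\dbf\|\qquad\text{for all }\xbf,\dbf .
\end{equation}
The usual block diagonal dominance argument \cite{FV,Varah} provides a value that does not depend on the network or on $\beta$.

\begin{lemma}\label{le:nu}
Under Assumptions \ref{A1}--\ref{A3}, inequality \eqref{eq:nu} holds with $\nu=\mu/\sqrt n$.
\end{lemma}
\begin{proof}
Choose $i$ with $|\dbf_i|$ largest. Then $\|\dbf\|\le|\dbf_i|$, and $\dbf_i^\top(\dbf_i-\dbf_j)\ge0$ for all $j$. By \eqref{eq:H},
$\mu|\dbf_i|^2\le\dbf_i^\top(H(\xbf)\dbf)_i\le\sqrt n\,|\dbf_i|\,\|H(\xbf)\dbf\|$.
\end{proof}

\section{Algorithm DINAS}

We state \cite[Algorithm 3.2]{JKM} in aggregate form. On a network, line 1 is carried out by a distributed linear solver, and the gradient norms are found by exchanging scalars. The analysis does not depend on how this is done. Write
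\[
\gbf^k=\gbf(\xbf^k),\qquad H^k=H(\xbf^k),\qquad u_k=\|\gbf^k\|.
\]

\begin{alg}[DINAS]
Given $\xbf^0$, $\gin>0$, $q\in(0,1)$ and forcing terms $\eta_k\in[0,1)$, set $\gamma=\gin$. For $k=0,1,\dots$:
\begin{enumerate}[1:]
\item Find $\dbf^k$ with
\begin{equation}\label{eq:residual}
\|H^k\dbf^k-\gbf^k\|\le\eta_ku_k .
\end{equation}
\item Compute
\begin{equation}\label{eq:alpha}
\alpha=\min\left\{1,\frac{1-\eta_k}{(1+\eta_k)^2}\,\frac{\gamma}{u_k}\right\},\qquad \hat u=\|\gbf(\xbf^k-\alpha\dbf^k)\| .
\end{equation}
\item Accept the trial if one of the following holds:
\begin{align}
\alpha<1\quad&\text{and}\quad\hat u\le u_k-\frac{(1-\eta_k)^2}{2(1+\eta_k)^2}\,\gamma,\label{eq:test1}\\
\alpha=1\quad&\text{and}\quad\hat u\le\eta_ku_k+\frac{(1+\eta_k)^2}{2\gamma}\,u_k^2.\label{eq:test2}
\end{align}
Otherwise replace $\gamma$ by $q\gamma$ and go back to line 2.
\item Set $\gamma_k=\gamma$, $\alpha_k=\alpha$ and $\xbf^{k+1}=\xbf^k-\alpha_k\dbf^k$.
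\end{enumerate}
\end{alg}

A step is \emph{full} if $\alpha_k=1$ and \emph{damped} otherwise. A positive number divided by zero is read as $+\infty$. Thus, if $u_k=0$, then $\alpha_k=1$ and the method stays at $\xbf^*$.

\section{Convergence analysis of DINAS}

For an upper bound $\bar\eta<1$ on the forcing terms, define
\begin{equation}\label{eq:constants}
\bar\gamma=\min\left\{\gin,\frac{q\nu^2}{L}\right\},\quad
\tau=\frac{1-\bar\eta}{(1+\bar\eta)^2}\,\bar\gamma,\quad
c=\frac{1-\bar\eta}2,\quad C=2c\tau .
\end{equation}
We first show that the algorithm is well defined and satisfies the two inequalities announced in the introduction.

\begin{lemma}\label{le:step}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that $0\le\eta_k\le\bar\eta<1$. Then $\gamma\ge\bar\gamma$ throughout the run, only finitely many trials are rejected, and for every $k$
\begin{equation}\label{eq:key}
\alpha_k\ge\min\{1,\tau/u_k\},\qquad u_{k+1}\le(1-c\alpha_k)u_k .
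\end{equation}
\end{lemma}

\begin{proof}
Consider one trial and omit the index $k$. Put $s=\alpha u$ and
\[
Q(t)=u-(1-\eta)s+\frac{(1+\eta)^2s^2}{2t},\qquad t>0 .
\]
By \eqref{eq:alpha} we have $s\le\gamma(1-\eta)/(1+\eta)^2$, and therefore
\begin{equation}\label{eq:Q}
Q(\gamma)\le u-\frac{1-\eta}2\,s .
\end{equation}
If $\alpha<1$, both inequalities are equalities, so $Q(\gamma)$ is the bound in \eqref{eq:test1}. If $\alpha=1$, then $s=u$, so $Q(\gamma)$ is the bound in \eqref{eq:test2}. Thus the trial is accepted exactly when $\hat u\le Q(\gamma)$.

By \eqref{eq:nu} and \eqref{eq:residual} we have $\|\alpha\dbf\|\le(1+\eta)s/\nu$. Hence \eqref{eq:taylor} gives
\[
\hat u\le\|(1-\alpha)\gbf+\alpha(\gbf-H\dbf)\|+\frac L2\|\alpha\dbf\|^2\le Q(\nu^2/L).
\]
As $Q$ is nonincreasing, a rejection requires $\gamma>\nu^2/L$. So $\gamma$ never falls below $\bar\gamma$, and it is multiplied by $q$ only finitely often. The first inequality in \eqref{eq:key} now follows from \eqref{eq:alpha} and $\eta\le\bar\eta$. The second is \eqref{eq:Q} applied to the accepted trial.
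\end{proof}

The main theorem is read off from \eqref{eq:key}.

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that $0\le\eta_k\le\bar\eta<1$. For any $\xbf^0$ and $\gin>0$, every sequence generated by DINAS has the following properties.
\begin{enumerate}[i)]
\item For every integer $m\ge0$,
\begin{equation}\label{eq:bound}
\alpha_k=1\quad\text{for all}\quad k\ge m+\left\lceil\frac2C\,(u_m-\tau)_+\right\rceil .
\end{equation}
\item $u_k\le\rho^ku_0$, where $\rho=1-c\min\{1,\tau/u_0\}<1$. In particular, $\|\gbf^k\|\to0$.
\item $\xbf^k\to\xbf^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:key}, the sequence $\{u_k\}$ is nonincreasing.

Let $k\ge m$ and $\alpha_k<1$. Then $u_k>\tau$ by \eqref{eq:key}. For every $j\le k$ we thus have $u_j>\tau$, hence $\alpha_ju_j\ge\tau$ and $u_{j+1}\le u_j-c\tau$. Summing gives
\[
\tau<u_k\le u_m-(k-m)c\tau ,
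\]
so $k<m+2(u_m-\tau)/C$. This proves i).

Since $\alpha_k\ge\min\{1,\tau/u_0\}$ for all $k$, we have $u_{k+1}\le\rho u_k$, which is ii). Finally, $\|\xbf^k-\xbf^*\|\le u_k/a$ by \eqref{eq:error}, which gives iii).
\end{proof}

\begin{remark}\label{rem:compare}
By Lemma~\ref{le:step}, there is a first index $\bar m_1$ from which $\gamma_k$ is constant. Taking $m=\bar m_1$ gives the three assertions of \cite[Theorem 4.1]{JKM}. The first of them is that $\alpha_k=1$ for $k\ge\bar m_1+\bar m_2$, and we obtain it with $\bar m_2\le\lceil2(u_{\bar m_1}-\tau)_+/C\rceil$. The estimate printed in \cite{JKM} is
\begin{equation}\label{eq:printed}
\bar m_2\le\left\lceil\frac{u_{\bar m_1}-\tau}{C}+1\right\rceil,\qquad\text{with $\tau$ and $C$ computed from }\bar\gamma=\frac{q\mu^2}L .
\end{equation}
Ours differs by the positive part, the presence of $\gin$, the factor $2$, and the use of $\nu$ in place of $\mu$. Section~\ref{sec:constants} shows that \eqref{eq:printed} fails on each of these counts.

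The factor $2$ is already implicit in \cite{JKM}, where a decrease of $C/2$ per damped step is proved but a decrease of $C$ is summed. The argument there also takes for granted that $\gin>q\mu^2/L$ and $\|H^{-1}\|\le1/\mu$. Whenever these two conditions hold we may take $\nu=\mu$, and our $\bar\gamma$, $\tau$ and $C$ are then exactly those of \eqref{eq:printed}.

One could also read \cite{JKM} as allowing $\bar m_1$ to be chosen arbitrarily late. In that reading, Theorem~\ref{th:main} gives $\bar m_2=0$.
\end{remark}

The rates of \cite[Theorem 4.2]{JKM} follow without a second Taylor expansion.

\begin{theorem}\label{th:rate}
Under the hypotheses of Theorem~\ref{th:main}, let $e_k=\|\xbf^k-\xbf^*\|$. If $\bar\eta<a/b$, then $e_k\to0$ Q-linearly. If $\eta_k=O(u_k^\delta)$ with $\delta\in(0,1]$, then $e_{k+1}=O(e_k^{1+\delta})$. The convergence is then superlinear, and it is quadratic for $\delta=1$.
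\end{theorem}

\begin{proof}
For large $k$ the step is full, so \eqref{eq:test2} gives $u_{k+1}\le(\eta_k+2u_k/\bar\gamma)u_k$. By \eqref{eq:error},
\[
e_{k+1}\le\frac ba\left(\eta_k+\frac{2u_k}{\bar\gamma}\right)e_k .
\]
Both claims follow because $u_k\le be_k\to0$.
\end{proof}

\begin{remark}
This section uses only \eqref{eq:taylor}--\eqref{eq:nu}. It therefore also covers the centralized method ($N=1$) in an arbitrary norm, with $L$, $\nu$, $a$ and $b$ measured in that norm.
\end{remark}

\section{Analysis of the constants}\label{sec:constants}

We now show why \eqref{eq:printed} has to be corrected. Its right-hand side equals $\lceil u_{\bar m_1}/C-\bar\eta/(1-\bar\eta)\rceil$, which is negative if $\bar\eta>1/2$ and $u_0$ is small. This accounts for the positive part.

In the rest of the section $N=1$ and $\eta_k=\bar\eta=0$. The objective is then a single function $f$, and \eqref{eq:printed} reads
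\begin{equation}\label{eq:printed0}
\bar m_2\le\left\lceil\frac{L\,u_{\bar m_1}}{q\mu^2}\right\rceil .
\end{equation}
For $f(y)=y^2/2$ no trial is rejected, and each damped step lowers $u_k$ by exactly $\gin$. The number of damped steps is unbounded as $\gin\to0$, so a valid bound must involve $\gin$.

The next example shows that the coefficient $1/C$ is too small even when $\nu=\mu$ and $\gin>q\mu^2/L$. We do not claim that $2/C$ is optimal.

\begin{example}
Let $n=1$ and $f(y)=\frac{11}2y^2-\cos y$, with $\mu=\nu=9$, $M=13$ and $L=1$. Take $q=8/9$ and $\gin=24\pi$. Then $q\mu^2/L=72<\gin<81=\nu^2/L$, so no trial is rejected and $\bar m_1=0$. At $y=2\pi j$ with an integer $j\ge2$ we have $f'(y)=22\pi j>\gin$ and $f''(y)=12$. The step is therefore damped and leads to $2\pi(j-1)$. Starting from $200\pi$ we get $\bar m_2\ge99$, whereas \eqref{eq:printed0} gives $\lceil2200\pi/72\rceil=96$.
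\end{example}

A lower bound $\mu$ on the eigenvalues of $H$ does not imply $\|H^{-1}\|\le1/\mu$ in the maximum norm. The last example shows that the resulting dependence on $n$ is unavoidable, so no absolute factor repairs \eqref{eq:printed}.

\begin{example}
Fix any $\gin$ and $q$. Let $p\ge2$ be an integer, $n=p^2+1$ and $U>\gin$. For $t\in\R$ and $z\in\R^{p^2}$ define
\[
f(t,z)=\int_0^t\psi(r)\,dr+\frac12\sum_{j=1}^{p^2}\Big(z_j-\frac tp\Big)^2,
\]
where $\psi(0)=(p+1)U$ and $\psi'(t)=\min\{2,\max\{1,2+t\}\}$. On the span of the orthonormal vectors $(1,0,\dots,0)$ and $(0,1/p,\dots,1/p)$ the Hessian is
\[
\begin{pmatrix}1+\psi'(t)&-1\\-1&1\end{pmatrix},
\]
and on the orthogonal complement it is the identity. Hence Assumption~\ref{A3} holds with $\mu=1/3$, $M=4$ and $L=1$. Start at $t_0=0$ and $z_j=U$, where every component of the gradient equals $U$.

For $v=(1,1/p,\dots,1/p)$ we have $v^\top\nabla f(t,z)=\psi(t)$. Thus $h_k=\psi(t_k)/(p+1)$ satisfies $h_k\le u_k$. Differentiating the same identity shows that the $t$-component of the Newton direction is $\psi(t_k)/\psi'(t_k)$.

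The first step is damped and gives $t_1=-\sigma$, where $\sigma=(p+1)\gamma_0/2$. The first component of the new gradient is
\[
U-\gamma_0+\int_0^\sigma\min\{r,1\}\,dr\ \ge\ U-\gamma_0+\frac\sigma2\min\{\sigma,1\}.
\]
Test \eqref{eq:test1} therefore forces $\min\{\sigma,1\}\le2/(p+1)<1$, that is, $\gamma_0\le4/(p+1)^2$. Consequently $\alpha_ku_k\le\gamma_k\le4/n$ for all $k$. Since $\psi$ is convex,
\begin{equation}\label{eq:h}
h_{k+1}\ge(1-\alpha_k)h_k\ge h_k-4/n .
\end{equation}
The first inequality shows that $h_k\ge0$, so no trial increases $t$.

On $\{t\le-1\}$ the function $f$ is quadratic, and no trial from there is rejected. The index $\bar m_1$ is either $0$ or an iteration with a rejection. Hence $t_{\bar m_1}>-1$, which gives $h_{\bar m_1}\ge U-1$. A full step requires $h_k\le u_k\le4/n$, so \eqref{eq:h} yields
\[
\bar m_2\ge\frac{n(U-1)}4-1 .
\]
The right-hand side of \eqref{eq:printed0} is at most $\lceil9U/q\rceil$, which is smaller when $n>36/q$ and $U$ is large. For $\gin\ge q/(9n)$, Theorem~\ref{th:main} with $\nu=\mu/\sqrt n$ gives $\bar m_2\le\lceil18nU/q\rceil$. Thus, for fixed $q$, the bound \eqref{eq:bound} has the correct order in both $n$ and $U$.
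\end{example}

\section{Conclusions}

Global convergence of DINAS and its eventual use of full steps follow from one lower bound on the step size and one decrease inequality, both valid from the first iteration. The argument applies to any forcing terms bounded away from one and to any linear solver that meets the residual condition. It bounds the last damped iteration by the initial data, with the correct order in the local dimension, and it gives the local rates as a direct consequence. The separate results of \cite{JKM} on communication cost and on decreasing penalty parameters are not treated here.

\begin{thebibliography}{10}

\bibitem{BR}
R.~E. Bank and D.~J. Rose.
Global approximate Newton methods.
\emph{Numer. Math.}, 37:279--295, 1981.

\bibitem{DES}
R.~S. Dembo, S.~C. Eisenstat, and T.~Steihaug.
Inexact Newton methods.
\emph{SIAM J. Numer. Anal.}, 19:400--408, 1982.

\bibitem{Deuflhard}
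P.~Deuflhard.
Global inexact Newton methods for very large scale nonlinear problems.
\emph{IMPACT Comput. Sci. Eng.}, 3:366--393, 1991.

\bibitem{EW}
S.~C. Eisenstat and H.~F. Walker.
Globally convergent inexact Newton methods.
\emph{SIAM J. Optim.}, 4:393--422, 1994.

\bibitem{FV}
D.~G. Feingold and R.~S. Varga.
Block diagonally dominant matrices and generalizations of the Gerschgorin circle theorem.
\emph{Pacific J. Math.}, 12:1241--1250, 1962.

\bibitem{JKM}
D.~Jakoveti\'c, N.~Kreji\'c, and G.~Malaspina.
Distributed inexact Newton method with adaptive step sizes.
arXiv:2305.13985, 2023.

\bibitem{NN}
A.~Mokhtari, Q.~Ling, and A.~Ribeiro.
Network Newton.
arXiv:1412.3740, 2014.

\bibitem{PT}
B.~Polyak and A.~Tremba.
New versions of Newton method: step-size choice, convergence domain and under-determined equations.
arXiv:1703.07810, 2017.

\bibitem{Varah}
J.~M. Varah.
A lower bound for the smallest singular value of a matrix.
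\emph{Linear Algebra Appl.}, 11:3--5, 1975.

\bibitem{DAN}
J.~Zhang, K.~You, and T.~Ba\c{s}ar.
Distributed adaptive Newton methods with global superlinear convergence.
arXiv:2002.07378, 2020.

\end{thebibliography}

\end{document}
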